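# Venetian Routing Without Sampling: Shorter Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Venetian Routing asks for an $st$-path in a directed multigraph that shares arcs with as few as possible of a given family of arc-disjoint paths. Caprara, Italiano, Mohan, Panconesi and Srinivasan gave, for every constant $C>0$, a deterministic polynomial-time algorithm that returns a solution which is optimal or has value $O(\sqrt{opt\cdot m/n^{C/opt}})$. Here $n$ and $m$ count vertices and arcs. Their proof derandomizes a sampling algorithm with small sample spaces and a higher-moment inequality. We prove the same theorem, with constant 3, by filling bins in order and applying the Cauchy–Schwarz inequality once. We also derive their Label Cover reduction and their APX-hardness result from one short lemma. The latter still rests on a theorem of Håstad, and its threshold improves from $183/176$ to $13/12$.

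**Key words:** Wavelength rerouting, labeled paths, shortest paths, approximation algorithms, label cover.

## 1 Introduction

Imagine a traveler in Venice who must buy one ticket for each gondola line she boards, and who may then ride that line all day. She would like to cross the city on few tickets. A route planner, however, can only add up a price for each leg of the trip. What prices should she give it? A good answer is to divide the cost of each ticket evenly among the legs of its line. This paper develops that answer.

**From tickets to wavelengths.** The traveler's problem is the VENETIAN ROUTING problem (VR) of Caprara, Italiano, Mohan, Panconesi and Srinivasan [3]. An instance is a directed multigraph with terminals $s,t$ and a family of pairwise arc-disjoint *laid-out paths*. The *value* of an $st$-path is the number of laid-out paths with which it shares an arc, and the task is to minimize it. In an optical network, the laid-out paths are the connections on one wavelength, and the value counts those that must be moved to admit a new request. In GENERALIZED VR (GVR), arbitrary pairwise disjoint *laid-out sets* of arcs replace the paths.

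The strongest approximation guarantee for general instances in [3], and the result with the longest proof, is Theorem 3.4 of that paper. We refer to it as the main theorem. Its proof has three stages:

- separate long laid-out paths from short ones by a threshold;
- delete laid-out paths at random, and control the surviving long ones by a Chernoff bound;
- remove the randomness, using the sample spaces of Even et al. [6] and a tail bound derived from a moment inequality of Bellare and Rompel [2].

Our proof uses no threshold on path lengths and no probability.

### 1.1 Our results

Let $n$ and $m$ be the numbers of vertices and arcs, $opt$ the optimal value, and $\ell$ the largest number of arcs in a laid-out path. On the hardness side we prove the following, both for graphs without parallel arcs.

(1.1) Unless $\mathcal P=\mathcal{NP}$, VR with $\ell=3$ has no polynomial-time $(13/12-\varepsilon)$-approximation for any fixed $\varepsilon>0$. The threshold in [3, Corollary 2.1] is $183/176$.

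(1.2) There is an L-reduction from SYMMETRIC LABEL COVER to VR with $\alpha=\beta=1$. This is [3, Theorem 2.2].

Our algorithms are deterministic and apply to GVR on directed multigraphs.

(2.1) One shortest path computation gives a solution of value at most $\sqrt{opt\cdot m}$. This is the guarantee of [3, Theorem 3.1], with constant 1.

(2.2) **The main theorem.** For every constant $C>0$, one can find in polynomial time a solution that is optimal or has value at most $3\sqrt{opt\cdot m/n^{C/opt}}$.

(2.3) There is a polynomial-time $O(\sqrt{m/\log n})$-approximation. For fixed $0<\varepsilon\le1$, there is a $(1+\sqrt{m^{1-\varepsilon}})$-approximation running in time $2^{O(m^\varepsilon)}$. The exponent in [3, Theorem 3.2] has an extra factor $\log m$.

The principal simplification is the proof of (2.2). It occupies Sections 3.1 and 3.2, does not depend on Section 2, and quotes no result beyond Cauchy–Schwarz, the bound $\binom gk\le(eg/k)^k$ and a shortest path algorithm. The gains in Section 2 are more modest. We do not revisit the other results of [3], such as the weighted variants or the near-linear running times.

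### 1.2 Related work

The closest work is [3], whose statements we number as in the technical report. We keep its plan of discarding most laid-out paths before computing a shortest path. The chains of gadgets, the backward arcs and the variable gadgets in Section 2 also come from that paper.

The tools we substitute have precedents. Spreading a fixed charge evenly over the available capacity is Balinski's linearization for fixed-cost transportation [1]. Cauchy–Schwarz gives a square-root ratio for packing disjoint sets in the work of Lehmann, O'Callaghan and Shoham [10]. Grouping sets and enumerating the groups is used for Set Cover by Cygan, Kowalik, Pilipczuk and Wykurz [4], and our way of forming groups is the familiar next-fit rule. The contribution here is to combine these tools, with groups balanced by their number of arcs. We know of no earlier proof of the main theorem along these lines.

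In undirected graphs, GVR is known as the minimum label $s$-$t$ path problem; see Hassin, Monnot and Segev [8]. Tang and Zhang [11] obtained the ratio $O(\sqrt{m/opt})$ for the analogous cut problem.

### 1.3 Preliminaries

All paths are simple, $s\ne t$, and laid-out sets are nonempty. We assume, as in [3], that every vertex is reachable from $s$, so $m\ge n-1$. A path *meets* a laid-out set if it contains one of its arcs, and $val(P)$ is the number of laid-out sets that $P$ meets. Clearly $opt\le n-1$.

To give an L-reduction with $\alpha=\beta=1$ between minimization problems, it suffices to supply two polynomial-time maps. The first sends each instance to one with the same optimum. The second sends each solution of the new instance to a solution of the old one with the same cost.

## 2 Hardness of Approximation

We describe both reductions by coloring some arcs of an acyclic graph, and then turn the colors into laid-out paths.

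### 2.1 From colors to laid-out paths

A *chain* is a digraph whose vertices are linearly ordered so that every arc points forward. It has distinguished vertices $s=z_0<z_1<\dots<z_r=t$, and each arc has both ends in some interval $[z_{i-1},z_i]$. The arcs in this interval form *block* $i$.

**Lemma 2.1** *Let some arcs of a chain be colored so that arcs of the same color lie in different blocks and have no common endpoint. In polynomial time one can add arcs so that:*

*(a) each color class, of $j$ arcs say, extends to a laid-out path of $2j-1$ arcs, and these paths are arc-disjoint;*

*(b) no new $st$-path arises.*

*Thus the value of an $st$-path in the resulting VR instance is the number of colors on it.*

**Proof.** List the arcs of each color in decreasing order of block. Join the head of each arc in the list to the tail of the next by a new arc. This gives (a).

Every new arc $xy$ satisfies $y<z_i<x$ for some $i$. No arc, old or new, jumps forward over $z_i$. So an $st$-walk through $xy$ visits $z_i$ before $x$ and again after $y$, and is not a path. □

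In both applications the chain has no parallel arcs, and every colored arc has an end that lies on no other colored arc. More precisely, each new arc is attached to such an end. Hence the new arcs, which all point backward, create no parallel arcs.

### 2.2 Laid-out paths with three arcs

We use the following theorem of Håstad [7]. For every fixed $\delta>0$, given $N$ linear equations over $\mathrm{GF}(2)$ with exactly three variables each, it is $\mathcal{NP}$-hard to distinguish these two cases:

- some assignment violates at most $\delta N$ equations;
- every assignment violates at least $(1/2-\delta)N$ equations.

The solutions of an equation give each of its variables the values 0 and 1 equally often. This makes the balancing of occurrences in [3] unnecessary.

**Theorem 2.1** *For every fixed $\varepsilon>0$, it is $\mathcal{NP}$-hard to approximate VR with $\ell=3$ within $13/12-\varepsilon$.*

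**Proof.** The colors are the triples $(E,\sigma,x)$, where $E$ is an equation, $\sigma$ is one of its four solutions, and $x$ is one of its three variables. Each block consists of internally disjoint paths, called branches, between its two ends. On a branch, colored and uncolored arcs alternate, and the first and last arcs are uncolored.

- Each variable $x$ has a block with branches 0 and 1. Branch $b$ carries the colors $(E,\sigma,x)$ with $\sigma(x)=b$.
- Each equation $E$ has a block with one branch per solution $\sigma$. That branch carries the three colors $(E,\sigma,x)$.

Each color occurs on two arcs in different blocks, so Lemma 2.1 gives an instance with $\ell=3$.

The branches taken in the variable blocks define an assignment $\tau$. They carry exactly $6N$ colors, two for each occurrence of a variable. In the block of $E$, branch $\sigma$ adds one further color for each variable on which $\sigma$ and $\tau$ disagree. The best branch therefore adds none if $\tau$ satisfies $E$, and one otherwise. Different equations have disjoint colors, so
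$$opt=6N+\min_\tau\#\{\text{equations violated by }\tau\}.$$
It is thus hard to distinguish $opt\le(6+\delta)N$ from $opt\ge(13/2-\delta)N$. Take $\delta$ small enough. □

### 2.3 Label Cover and unbounded $\ell$

An instance of SYMMETRIC LABEL COVER (SLC) consists of a bipartite graph with sides $L,R$ and edges $e_1,\dots,e_r$, disjoint label sets $A,B$, and nonempty lists $P_{e_i}\subseteq A\times B$. A solution is a set $X\subseteq(L\times A)\cup(R\times B)$. For each edge $e_i=uv$ with $u\in L$, it must contain both $(u,a)$ and $(v,b)$ for some $(a,b)\in P_{e_i}$. Its cost is $|X|$. Put $q=\sum_i|P_{e_i}|$.

**Theorem 2.2** *There is an L-reduction from SLC to VR with $\alpha=\beta=1$ and $m\le5q$.*

**Proof.** For $e_i=uv$, create a vertex $c^i$ for each label $c$ occurring in $P_{e_i}$. Let block $i$ be the union of the paths
$$z_{i-1}\to a^i\to b^i\to z_i,\qquad (a,b)\in P_{e_i},$$
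with repeated arcs identified. Give $z_{i-1}a^i$ the color $(u,a)$, give $b^iz_i$ the color $(v,b)$, and apply Lemma 2.1. The chain has at most $3q$ arcs, and at most $2q$ are added.

An $st$-path is a choice of one pair from each list. Its colors therefore form an SLC solution whose cost is the value of the path. Conversely, every SLC solution contains the colors of some $st$-path. Hence the optima agree. □

SLC has no polynomial-time $O(2^{\log^{1/2-\varepsilon}q})$-approximation for any fixed $\varepsilon>0$, unless $\mathcal{NP}$ has quasi-polynomial-time algorithms [5, 9]. Under the same assumption, VR therefore has no $O(2^{\log^{1/2-\varepsilon}m})$-approximation, which is [3, Corollary 2.2].

## 3 Approximation Algorithms

Throughout this section we work with GVR on a directed multigraph $G$. All algorithms use the same weights:
$$w(a)=\begin{cases}1/|S|&\text{if the arc $a$ belongs to the laid-out set }S,\\ 0&\text{if $a$ belongs to no laid-out set.}\end{cases}$$
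The weights have a common denominator $\prod_S|S|\le2^m$, so minimum-weight paths can be computed exactly in polynomial time.

### 3.1 A single shortest path

**Lemma 3.1** *Let $P$ be a minimum-weight $st$-path in a subgraph of $G$ that contains an optimal solution. If $P$ meets the distinct laid-out sets $S_1,\dots,S_r$, and possibly others, then*
$$r^2\le opt\cdot\sum_{i=1}^r|S_i|.$$

**Proof.** Each laid-out set has total weight 1, so an optimal solution has weight at most $opt$. Hence $\sum_i1/|S_i|\le w(P)\le opt$. By Cauchy–Schwarz,
$$r^2\le\Big(\sum_{i=1}^r\frac1{|S_i|}\Big)\Big(\sum_{i=1}^r|S_i|\Big)\le opt\cdot\sum_{i=1}^r|S_i|.\qquad\square$$

Since the laid-out sets are disjoint, $\sum_i|S_i|\le m$. This proves (2.1).

**Corollary 3.1** *A minimum-weight $st$-path in $G$ has value at most $\sqrt{opt\cdot m}$.*

### 3.2 Deterministic sparsification: the main theorem

To do better, we make the sum in Lemma 3.1 smaller. Given a positive integer $g$, place the laid-out sets, in any order, into $g$ bins. Each set goes whole into the current bin, and we move to the next bin as soon as the current one holds more than $m/g$ arcs. We never run out of bins, since $g$ such bins would hold more than $m$ arcs. Some bins may stay empty. By construction:

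($*$) Apart from its last set, each bin holds at most $m/g$ arcs.

For a collection $J$ of bins, obtain $G_J$ from $G$ by deleting the arcs in all other bins. Let $P_J$ be a minimum-weight $st$-path in $G_J$, if one exists.

**Lemma 3.2** *If $|J|\le opt$ and $G_J$ contains an optimal solution, then $val(P_J)\le opt\cdot(1+\sqrt{m/g})$. If moreover $g>m$, then $P_J$ is optimal.*

**Proof.** Among the sets met by $P_J$, at most $|J|\le opt$ are last in their bins. Call the others $S_1,\dots,S_r$. By ($*$), $\sum_i|S_i|\le opt\cdot m/g$. Lemma 3.1 then gives $r\le opt\sqrt{m/g}$, and $val(P_J)\le opt+r$. If $g>m$, then ($*$) forces $r=0$. □

**Algorithm $B$** (for a positive integer $C$). For each $k=1,\dots,n-1$, put $h=\lfloor n^{C/k}\rfloor$, fill $g=kh$ bins, and compute $P_J$ for every collection $J$ of $k$ bins. Return a path of least value among those found.

**Theorem 3.1 (Main theorem)** *For every constant $C>0$, there is a deterministic polynomial-time algorithm for GVR, and hence for VR, that returns a solution which is optimal or has value at most*
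$$3\sqrt{\frac{opt\cdot m}{n^{C/opt}}}.$$
*When $opt=0$, the solution is optimal.*

**Proof.** Rounding $C$ up only strengthens the claim, so let $C$ be an integer and run Algorithm $B$.

For each $k$ there are $\binom{kh}{k}$ collections $J$. This number is 1 if $h=1$. If $h\ge2$, it is at most $(eh)^k\le h^{3k}\le n^{3C}$. So the algorithm makes at most $n^{3C+1}$ shortest path computations.

If $opt=0$, every $P_J$ has weight 0 and hence value 0. Otherwise, consider the round $k=opt$. An optimal solution meets $k$ laid-out sets, so it lies in $G_J$ for some collection $J$ of $k$ bins. Apply Lemma 3.2. If $g>m$, then $P_J$ is optimal. If $g\le m$, then, since $h\ge n^{C/k}/2$,
$$val(P_J)\le2k\sqrt{\frac mg}=2\sqrt{\frac{km}h}\le2\sqrt2\,\sqrt{\frac{km}{n^{C/k}}}.\qquad\square$$

The alternative "optimal" cannot be omitted, because the displayed bound is below $opt$ when, for example, $opt=1$ and $n^C>9m$. It is implicit in [3], where instances with $opt\le2C$ are solved exactly. It costs no strength: if any solution has value at most $K\sqrt{opt\cdot m/n^{C/opt}}$, then ours does too, with $\max\{K,3\}$ in place of $K$.

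### 3.3 Two consequences

**Corollary 3.2** *Algorithm $B$ with $C=1$ is a polynomial-time $3\sqrt{m/\ln n}$-approximation algorithm for GVR.*

**Proof.** For $k=opt\ge1$, the ratio is at most $\max\{1,\,3\sqrt{m/(kn^{1/k})}\}$. We have $kn^{1/k}=ke^{(\ln n)/k}\ge\ln n$, and $m\ge n-1\ge\ln n$. □

**Corollary 3.3** *For every fixed $0<\varepsilon\le1$, GVR has a $(1+\sqrt{m^{1-\varepsilon}})$-approximation algorithm running in time $2^{O(m^\varepsilon)}$.*

**Proof.** Fill $g=\lceil m^\varepsilon\rceil$ bins, compute $P_J$ for all $2^g$ collections $J$, and return a path of least value. Lemma 3.2 applies to the collection of bins that contain a set met by a fixed optimal solution. □
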